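# Who Should Choose the Bargaining Sequence? Social Welfare of Cooperative Wi-Fi Deployment in Large Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Yu, Cheung, and Huang, a mobile network operator (MNO) deploys Wi-Fi through sequential Nash bargaining with $N$ venue owners (VOs). We ask what fraction of the maximum social welfare the resulting deployment achieves. We assume that the offloading benefit functions have Lipschitz derivatives, and we consider markets of many small VOs with bounded i.i.d. parameters and no ties. As $N\to\infty$, an *exogenous* (random) sequence achieves at least $3/4$ of the maximum welfare, and this constant is sharp. An *endogenous* sequence, which exactly maximizes the MNO's payoff, is asymptotically efficient when there is one time period. It need not be with two periods. With an unrestricted number of periods its sharp guarantee is $1/2$, the same as that of the worst sequence. Finally, we construct a *designed* sequence that is asymptotically efficient for any number of periods. Across all sequences, the MNO's payoff varies by only a fraction $O(1/N)$.

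## 1 Introduction

### 1.1 Motivation

An MNO that wants to offload cellular traffic to Wi-Fi needs agreements with the owners of the venues. Yu, Cheung, and Huang [1] modeled these negotiations as a sequence of bilateral Nash bargains. They showed that the order affects the MNO's payoff when deployment is costly, and they studied the order that is best for the MNO.

The order also determines which hotspots are built. In Examples 1 and 2 of [1], reversing two VOs raises the MNO's payoff from $0.875$ to $1$, and it raises the social welfare from $1$ to $1.5$. The social welfare enters every bargaining step in [1], but its final value is not compared there with the best possible value.

One might expect the loss to vanish when each venue is small, or when the MNO chooses the order carefully. We show that both expectations can fail, and we determine the worst case.

### 1.2 Our Work

We study the following question: *How much welfare is lost when the sequence is chosen by chance, by the MNO, or by a planner?*

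Throughout, the benefit functions have Lipschitz derivatives. The limits below hold almost surely in the large markets of Definition 1, where the VOs are small and have bounded i.i.d. parameters without ties. We obtain four results.

- *A price rule for each step.* Up to an explicit error, the MNO evaluates a VO at the prices that would prevail if only half of each remaining venue were available. As a consequence, the sequence changes its payoff by only $O(1/N)$.
- *Exogenous sequence.* A random order achieves at least $3/4$ of the maximum welfare in the limit. The constant is sharp even with one time period.
- *Endogenous sequence.* With one period, every MNO-optimal sequence is asymptotically efficient. With two periods this can fail. With $O(\varepsilon^{-2})$ periods, every MNO-optimal sequence may achieve at most $1/2+\varepsilon$, whereas any sequence achieves $1/2$.
- *Designed sequence.* At most $N+2$ concave maximizations yield an asymptotically efficient sequence. Its error bound holds in every finite market, without distributional assumptions.

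### 1.3 Literature Review

#### 1.3.1 One-to-Many Bargaining

The closest work is [1], from which we take the model and the recursion (2). It extends the work of Gao *et al.* [2] and Moresi *et al.* [3]. When all net benefits $Q_n$ are nonnegative, every VO signs and no welfare is lost. For that case, [1, Theorem 3] writes the MNO's payoff as an expectation over fair coin flips. Our Lemma 1 is a direct extension of this observation.

#### 1.3.2 Efficiency of the Bargaining Order

Marx and Shaffer [4] studied how the order shifts rents between two sellers. Raskovich [5] showed that buyers may choose an inefficient order. Münster and Reisinger [6] studied agents with different bargaining strengths, and found that the principal chooses the efficient sequence under negative externalities. In the model of [1] the externalities are also negative, but Theorem 3 reaches a different conclusion. Stole and Zwiebel [7] showed that bargaining leads to over-hiring when contracts are not binding. For sequential auctions, Feldman *et al.* [8] asked whether a suitable order restores efficiency. We know of no earlier sharp large-market welfare bounds for the model of [1].

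#### 1.3.3 Fluid Approximations

Deterministic relaxations and re-solving are standard in revenue management [9], [10], and we borrow the comparison in Proposition 2(i) from that area. Such comparisons concern expected values. The bargaining outcome corresponds to one realization of probability $2^{-N}$, so we also need to control the individual decisions. The averaging argument behind Theorem 1 is related to the analyses of the Frank–Wolfe and measured continuous greedy methods [11], [12].

Section 2 gives the model and Section 3 the price rule. Sections 4, 5, and 6 treat exogenous, endogenous, and designed sequences, and Section 7 concludes. All proofs are in the appendices.

## 2 System Model

### 2.1 Basic Settings

There are VOs $\mathcal N=\{1,\dots,N\}$ and $T$ time periods. VO $n$ has an offloading vector $X_n\in\mathbb R_{\ge0}^T$ and a net benefit $Q_n\in\mathbb R$, which accounts for revenues and the deployment cost. The offloading benefit is $f(u)=\sum_t f_t(u^t)$, where each $f_t$ is increasing and concave with $f_t(0)=0$.

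We add one standing assumption to [1]: **each $f_t'$ is $L$-Lipschitz on $[0,\infty)$**, for some $L>0$. This allows $\log(1+u)$ and the shifted powers $(u+a)^c-a^c$ with $a>0$ and $0<c<1$. It excludes the unshifted powers used in the examples and simulations of [1].

We identify sets with their indicator vectors, and write $S+n$ and $S-n$ for adding and removing a VO. For $y\in[0,1]^N$, let $X(y)=\sum_n y_nX_n$ and $Q(y)=\sum_n y_nQ_n$. The social welfare is
$$\Psi(y)=f(X(y))+Q(y),\qquad \Psi^*=\max_{S\subseteq\mathcal N}\Psi(S).\tag{1}$$
We also put $\sigma^2=\sum_n\|X_n\|^2$ and $\kappa=\sum_n\|X_n\|$, with the Euclidean norm.

### 2.2 Bargaining Outcome and Efficiency

Fix a sequence $l=(l_1,\dots,l_N)$. Suppose that $S$ is the set signed in the first $k$ steps. Let $J_k(S)$ be the final welfare minus the payoffs of the VOs after step $k$. By [1, Section 4 and Lemma 1], $J_N=\Psi$ and
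$$\Delta_k(S)=J_k(S+l_k)-J_k(S),\qquad J_{k-1}(S)=J_k(S)+\tfrac12\Delta_k(S)^+ .\tag{2}$$
VO $l_k$ signs exactly when $\Delta_k(S)\ge0$, and its payoff is $\frac12\Delta_k(S)^+$.

Let $\hat S_k$ be the set actually signed after $k$ steps, and let $\hat S^l=\hat S_N$. By (2), the MNO's payoff $U^l$ satisfies
$$U^l=J_0(\emptyset)\le J_1(\hat S_1)\le\dots\le J_N(\hat S_N)=\Psi(\hat S^l).\tag{3}$$
A sequence is *MNO-optimal* if it maximizes $U^l$. When $\Psi^*>0$, the *efficiency* of $l$ is $\mathrm{Eff}(l)=\Psi(\hat S^l)/\Psi^*$.

### 2.3 Large Markets

**Definition 1.** A *large market* consists of a fixed $f$ and a distribution $\mu$ with bounded support in $\mathbb R^T_{\ge0}\times\mathbb R$ that has *no ties*:
$$\mu\{(x,q):q+\lambda\cdot x=0\}=0\quad\text{for every }\lambda\in\mathbb R^T .$$
We draw $(x_1,q_1),(x_2,q_2),\dots$ independently from $\mu$. The $N$-th market has $(X_n,Q_n)=(x_n,q_n)/N$ for $n\le N$. Its maximum welfare converges almost surely to a constant $\Psi^*_\infty$ (Lemma 2), which we assume to be positive.

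Every distribution with a density has no ties. The scaling is equivalent to keeping the VOs' sizes fixed and using the benefit function $Nf(\cdot/N)$.

## 3 A Price Rule for One-to-Many Bargaining

We start with a simple benchmark.

**Proposition 1.** *Every sequence satisfies $\Psi(\hat S^l)\ge U^l\ge\Psi^*/2$.*

Suppose that $S$ has been signed and that $R$ is the set of VOs not yet approached. A *forecast* for $(S,R)$ is a solution $y$ of
$$\max\ \Psi(y)\quad\text{s.t.}\quad y_n=1\ (n\in S),\quad 0\le y_n\le\tfrac12\ (n\in R),\quad y_n=0\ \text{otherwise}.\tag{4}$$
Its *price* is $\lambda=\nabla f(X(y))$, and the *margin* of VO $n$ is $g_n=Q_n+\lambda\cdot X_n$. Optimality in (4) gives
$$g_n(w-y_n)\le0\qquad\text{for all } n\in R,\ w\in[0,\tfrac12].\tag{5}$$

**Proposition 2.** *Let $S\subseteq\{l_1,\dots,l_k\}$, and let $y$ be a forecast for $(S,\{l_{k+1},\dots,l_N\})$. Then:*

*(i) $\Psi(y)-L\sigma^2/8\le J_k(S)\le\Psi(y)$;*

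*(ii) if $k<N$ and $n=l_{k+1}$, then $|\Delta_{k+1}(S)-g_n|\le2L\sigma\|X_n\|$.*

In a large market, margins are of order $1/N$, while the error in (ii) is $O(N^{-3/2})$. The forecast does not depend on the order of the remaining VOs. Taking $k=0$ in (i) therefore gives the following.

**Corollary 1.** *Any two sequences satisfy $|U^l-U^{l'}|\le L\sigma^2/8$, which is $O(1/N)$ in a large market.*

Hence the normalized maximum gap studied numerically in [1] vanishes in large markets. Any welfare difference between sequences that persists in the limit falls on the VOs.

## 4 Social Welfare with Exogenous Sequence

In this section the order is unrelated to the VOs' parameters. Since the VOs are i.i.d., we may take $l^{\rm ex}=(1,\dots,N)$.

### 4.1 Sharp Efficiency Bound

**Theorem 1.** *In every large market, almost surely*
$$\liminf_{N\to\infty}\mathrm{Eff}(l^{\rm ex})\ge\tfrac34 .$$
*For every $\varepsilon>0$, there is a large market with $T=1$ in which almost surely $\limsup_N\mathrm{Eff}(l^{\rm ex})\le\frac34+\varepsilon$.*

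### 4.2 Engineering Insights

The MNO keeps only half of the surplus of each future agreement, so it acts as if future venues were scarce. It signs weak VOs early. Their traffic then lowers the value of strong VOs that come later.

A random order limits the damage. After a fraction $\tau$ of the steps, there is still room for a copy of the efficient deployment scaled by $(1-\tau)^2$. This leads to the constant
$$\int_0^1\min\{1,2(1-\tau)\}\,d\tau=\tfrac34 .$$

## 5 Social Welfare with Endogenous Sequence

Let $\mathcal O_N$ be the set of all MNO-optimal sequences in the $N$-th market. By Corollary 1, the limiting payoff cannot identify this set. The results below therefore use the exact recursion (2).

### 5.1 One Time Period

**Theorem 2.** *In every large market with $T=1$, almost surely $\min_{l\in\mathcal O_N}\mathrm{Eff}(l)\to1$.*

The VOs need not be sortable in the sense of [1]. The proof uses the gaps that occur among the random unit costs $-Q_n/X_n$. An MNO-optimal sequence can be sorted across each such gap while preserving its deployment as the outcome of an optimal decision rule.

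### 5.2 Multiple Time Periods

**Theorem 3.** *(i) There is a large market with $T=2$ in which almost surely $\limsup_N\max_{l\in\mathcal O_N}\mathrm{Eff}(l)<1$.*

*(ii) For every $\varepsilon\in(0,1)$, there is a large market with $T=O(\varepsilon^{-2})$ in which almost surely*
$$\limsup_{N\to\infty}\ \max_{l\in\mathcal O_N}\mathrm{Eff}(l)\le\tfrac12+\varepsilon .$$

By Proposition 1, the constant $1/2$ is sharp. In the market of (ii), the VOs together receive at most $\varepsilon\Psi^*_\infty$ in the limit under the MNO's order. By Theorem 1 and Corollary 1, they receive at least $(\frac14-\varepsilon)\Psi^*_\infty$ under a random order.

The construction contains many low-value VOs, which we call blockers. If negotiations with them broke down, the MNO would want a different set of other venues. Approaching the blockers early therefore improves its disagreement points. These breakdowns never occur, so nearly all blockers sign and crowd out half of the valuable venues.

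Theorem 3 concerns exact maximization by the MNO. The advantage that we exhibit for approaching the blockers early is only exponentially small in $N$.

## 6 Social Welfare with Designed Sequence

Suppose that a planner fixes the order but has no control over agreements or payments.

**Algorithm 1: Welfare-Oriented Sequencing**

*Phase 1: Choose a target.*

1. Maximize $\Psi$ over $[0,1]^N$.
2. Replace the coordinates one at a time by the better of $0$ and $1$. Call the resulting set $A$.

*Phase 2: Construct the sequence.*

3. Start with $S=\emptyset$ and an empty sequence.
4. Compute a forecast for $(S,\mathcal N\setminus S)$. If some $n\in A\setminus S$ has $g_n>2L\sigma\|X_n\|$, append $n$, add it to $S$, and repeat this step.
5. Append the other VOs in any order.

**Theorem 4.** *In every finite market with $L$-Lipschitz $f_t'$, the output $l$ of Algorithm 1 satisfies*
$$\Psi(\hat S^l)\ge\Psi^*-3L\sigma\kappa .$$
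*In a large market, its efficiency is therefore almost surely $1-O(N^{-1/2})$.*

By Corollary 1, a payment of $L\sigma^2/8$ compensates the MNO for following this sequence.

## 7 Conclusion

For large markets with smooth benefits and no ties, the sharp efficiency guarantees are $1/2$ when the MNO chooses the order, $3/4$ when chance does, and $1$ when a planner does. The MNO's choice is asymptotically efficient with one time period, but not always with two. We have not determined its worst-case efficiency for each fixed $T\ge2$. Benefit functions with kinks or infinite slopes also remain open.

## Appendix A: Preliminary Lemmas I

Integrating each $f_t'$ gives, for all $u,v\ge0$,
$$\frac{\|\nabla f(v)-\nabla f(u)\|^2}{2L}\le f(u)+\nabla f(u)\cdot(v-u)-f(v)\le\frac L2\|v-u\|^2 .\tag{6}$$

We also use the bounded differences inequality [14]. If a function of $m$ independent variables changes by at most $1$ when one variable changes, then each one-sided deviation of size $d$ from its mean has probability at most $e^{-2d^2/m}$.

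Consider the following auxiliary problem. Each VO is independently *open* with probability $1/2$. A *policy* passes through the sequence and decides, from the past, whether to *attempt* the current VO. An attempted VO is signed if and only if it is open. The objective is $\mathbb E\Psi(Z)$, where $Z$ is the final signed set.

**Lemma 1.** *(i) The optimal value from the set $S$ after step $k$ is $J_k(S)$. A deterministic policy is optimal exactly when, in every state that it can reach, it attempts if $\Delta>0$ and does not attempt if $\Delta<0$. In particular, some optimal policy produces $\hat S^l$ when all VOs are open.*

*(ii) Let $n=l_k$. Let $Z^0$ and $Z^1$ be the final sets of optimal policies started after step $k$ from $S$ and $S+n$, respectively. Then*
$$\mathbb E[\Psi(Z^0+n)-\Psi(Z^0)]\le\Delta_k(S)\le\mathbb E[\Psi(Z^1)-\Psi(Z^1-n)].\tag{7}$$

*Proof.* Equation (2) can be written as
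$$J_{k-1}(S)=\max\{J_k(S),\ \tfrac12J_k(S)+\tfrac12J_k(S+l_k)\}.$$
This is the Bellman equation of the auxiliary problem, which proves (i). From either starting set in (ii), one can imitate the policy of the other. Hence $J_k(S+n)\ge\mathbb E\Psi(Z^0+n)$ and $J_k(S)\ge\mathbb E\Psi(Z^1-n)$. ∎

## Appendix B: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Attempt exactly the members of a welfare-maximizing set $S^*$. Then $Z$ and $S^*\setminus Z$ have the same distribution. Each $f_t$ is subadditive, so $\Psi(Z)+\Psi(S^*\setminus Z)\ge\Psi^*$. Lemma 1 gives $U^l\ge\Psi^*/2$, and (3) gives the other inequality. ∎

*Proof of Proposition 2.* (i) For any policy, $\mathbb EZ$ is feasible in (4). Jensen's inequality gives the upper bound.

For the lower bound, attempt each remaining VO $m$ independently with probability $2y_m$. Then $\mathbb EZ=y$ and $\mathbb E\|X(Z)-X(y)\|^2\le\sigma^2/4$. Apply the right inequality in (6).

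(ii) For $i\in\{0,1\}$, let $Z^i$ be as in Lemma 1(ii) for step $k+1$, and put $\lambda^i=\nabla f(X(Z^i))$. Every remaining VO other than $n$ belongs to $Z^i$ with probability at most $1/2$. By (5) and the left inequality in (6),
$$\mathbb E\Psi(Z^i)\le\Psi(y)+g_n(i-y_n)-\mathbb E\|\lambda^i-\lambda\|^2/(2L).$$
From the same starting set, attempt each later VO $m$ independently with probability $2y_m$. This policy has $\mathbb E\|X(Z)-X(y)\|^2\le\sigma^2$. By optimality of $Z^i$,
$$\mathbb E\Psi(Z^i)\ge\Psi(y)+g_n(i-y_n)-L\sigma^2/2 .$$
Thus $\mathbb E\|\lambda^i-\lambda\|\le L\sigma$. By (6) and (7),
$$Q_n+\mathbb E\lambda^0\cdot X_n-\tfrac L2\|X_n\|^2\le\Delta_{k+1}(S)\le Q_n+\mathbb E\lambda^1\cdot X_n+\tfrac L2\|X_n\|^2 .$$
The claim follows because $\|X_n\|\le\sigma$. ∎

## Appendix C: Preliminary Lemmas II

Write $\xi=(x,q)$, and let $\bar c$ bound $\|\xi\|$ on the support of $\mu$. Define $F(u,r)=f(u)+r$ and
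$$\mathcal K=\{\mathbb E[w(\xi)\xi]:0\le w\le1\},\qquad\phi(\lambda)=\mathbb E[\xi\,\mathbf 1\{q+\lambda\cdot x>0\}].$$
The set $\mathcal K$ is convex and contains $0$. It is compact, being a continuous linear image of a weakly compact subset of $L^2(\mu)$. Since there are no ties, $\phi$ is continuous and $\phi(\lambda)$ is the unique maximizer of $v\mapsto(\lambda,1)\cdot v$ on $\mathcal K$.

**Lemma 2.** *Almost surely, $\Psi^*\to\Psi^*_\infty:=\max_{\mathcal K}F$.*

*Proof.* Let $v^*$ be a maximizer, with $\nabla F(v^*)=(\lambda^*,1)$. The first-order condition gives $v^*=\phi(\lambda^*)$. By concavity, every set $S$ satisfies
$$\Psi(S)\le F(v^*)+\frac1N\sum_{n\le N}(q_n+\lambda^*\cdot x_n)^+-\mathbb E(q+\lambda^*\cdot x)^+ .$$
By the strong law, the right side tends to $F(v^*)$. So does the welfare of the set $\{n:q_n+\lambda^*\cdot x_n>0\}$. ∎

Under $l^{\rm ex}$, let $v_N:[0,1]\to\mathbb R^{T+1}$ linearly interpolate the values $v_N(k/N)=(X(\hat S_k),Q(\hat S_k))$. These functions are $\bar c$-Lipschitz and start at $0$. Hence every subsequence has a uniformly convergent subsequence.

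**Lemma 3.** *Almost surely, every subsequential limit $v$ is continuously differentiable and has the following properties. The point*
$$p(\tau)=v(\tau)+\tfrac{1-\tau}2\,\dot v(\tau)\tag{8}$$
*maximizes $F$ on $v(\tau)+\frac{1-\tau}2\mathcal K$. Moreover, $\dot v(\tau)=\phi(\lambda(\tau))$, where $(\lambda(\tau),1)=\nabla F(p(\tau))$.*

*Proof.* Half-spaces form a Vapnik–Chervonenkis class. Hence, almost surely, the sample averages of $\mathbf 1\{\xi\in H\}$ and $\xi\mathbf 1\{\xi\in H\}$ converge to their means for all open or closed half-spaces $H$ simultaneously [13]. Fix such a sample.

Suppose that $k/N\to\tau$ and $k'/N\to\tau'\ge\tau$. Suppose also that weights $w_n\in[0,1]$, which may depend on $N$, equal $\mathbf 1\{q_n+\lambda\cdot x_n>0\}$ whenever $|q_n+\lambda\cdot x_n|>\epsilon$. Taking differences of initial sums gives
$$\limsup_N\Big\|\frac1N\sum_{k<n\le k'}w_n\xi_n-(\tau'-\tau)\phi(\lambda)\Big\|\le\bar c\,(\tau'-\tau)\,\mu\{|q+\lambda\cdot x|\le\epsilon\}.\tag{9}$$
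The last probability tends to $0$ with $\epsilon$.

Work along a subsequence with $v_N\to v$. Let $\lambda_{N,k}$ be the forecast price after $k$ steps. These prices are bounded. Suppose that $k/N\to\tau$ and $\lambda_{N,k}\to\lambda$ along a further subsequence. By (5), we may apply (9) to the weights $2y_n$, for every $\epsilon>0$. Therefore
$$(X(y),Q(y))\to p:=v(\tau)+\tfrac{1-\tau}2\phi(\lambda),\qquad\nabla F(p)=(\lambda,1).$$
By the first-order condition, $p$ maximizes $F$ on $v(\tau)+\frac{1-\tau}2\mathcal K$. By the left inequality in (6), all maximizers on a convex set have the same gradient. Thus $\lambda=\lambda(\tau)$ depends only on $\tau$.

It follows that $\lambda_{N,k}$ is arbitrarily close to $\lambda(\tau)$ when $N$ is large and $k/N$ is close to $\tau$. In particular, $\lambda(\cdot)$ is continuous.

Fix $\tau$ and $\epsilon>0$. By Proposition 2(ii),
$$|N\Delta_k(\hat S_{k-1})-q_k-\lambda(\tau)\cdot x_k|\le\epsilon$$
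for large $N$ and all $k/N$ in a neighborhood of $\tau$. Apply (9) to the actual signing decisions in this neighborhood, and then let $\epsilon\to0$. This gives $\dot v(\tau)=\phi(\lambda(\tau))$. ∎

## Appendix D: Proof of Theorem 1

**Part A: Lower bound.** It suffices to prove $F(v(1))\ge\frac34\Psi^*_\infty$ for each limit $v$ in Lemma 3. For $\tau<1$, solving (8) with $v(0)=0$ gives
$$v(\tau)=\int_0^\tau\frac{2(1-\tau)^2}{(1-r)^3}\,p(r)\,dr .$$
The weights in this integral have total mass $1-(1-\tau)^2$. Define
$$G(\tau)=\int_0^\tau\frac{2(1-\tau)^2}{(1-r)^3}\,F(p(r))\,dr,\qquad\text{so that}\qquad G+\tfrac{1-\tau}2\dot G=F(p).$$
Let $0\le\alpha\le(1-\tau)^2$. Complete the weights to a probability measure by putting mass $\alpha$ on $v^*$ and the remainder on $0$. Jensen's inequality gives
$$F(v(\tau)+\alpha v^*)\ge G(\tau)+\alpha\Psi^*_\infty .\tag{10}$$

Choose $\alpha=\min\{(1-\tau)^2,\frac{1-\tau}2\}$. Then $v(\tau)+\alpha v^*$ lies in $v(\tau)+\frac{1-\tau}2\mathcal K$, so $F(p(\tau))\ge G(\tau)+\alpha\Psi^*_\infty$. Equivalently,
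$$\dot G(\tau)\ge\min\{2(1-\tau),1\}\,\Psi^*_\infty .$$
Taking $\alpha=0$ in (10) gives $F(v(\tau))\ge G(\tau)$. Integrating and letting $\tau\to1$ proves the bound.

**Part B: Sharpness.** For $\eta\in(0,1)$, define $P:\mathbb R\to\mathbb R$ by
$$P(0)=0,\qquad P'(u)=\min\{1,u^+/\eta\}.\tag{11}$$
Then $u^+-\eta/2\le P(u)\le u^+$, and $P\ge0$.

Let $T=1$, $x=1$, and $f(u)=4u-3P(u-\frac12)$. Let $q+4$ be uniform on $[0,\eta]\cup[1,1+\eta]$. Signing the better half of the VOs shows that $\Psi^*_\infty\ge\frac12$.

Let $u(\tau)$ be the first coordinate of a limit $v$. If $\lambda(\tau)=4$, then $\dot u=1$. Otherwise, the first coordinate of $p(\tau)$ exceeds $\frac12$. In both cases,
$$\dot u\ge\min\Big\{1,\frac{1-2u}{1-\tau}\Big\}.$$
The function $1-2u-(1-\tau)^2$ therefore starts at $0$ and has nonpositive derivative wherever it is positive. Hence $1-2u\le(1-\tau)^2$.

If $\dot u>0$, then $\lambda(\tau)>1$, so the first coordinate of $p(\tau)$ is below $\frac12+\eta$. Thus, for every $\tau<1$,
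$$\dot u\le1-\tau+\frac{2\eta}{1-\tau}.$$
Since $F(v)\le(4,1)\cdot v$ and $(4,1)\cdot\dot v\le\eta+\min\{\frac12,\dot u\}$, we obtain
$$F(v(1))\le\eta+\int_0^1\min\Big\{\frac12,\ 1-\tau+\frac{2\eta}{1-\tau}\Big\}\,d\tau .$$
The right side tends to $3/8$ as $\eta\to0$. ∎

## Appendix E: Preliminary Lemmas III

Let $T=1$ and $h=\bar c/N$, so that $X_n\le h$. As in [1], write $J_k(S)=W_k(X(S))+Q(S)$. The functions $W_k$ are defined on $[0,\infty)$ by $W_N=f$ and
$$W_{k-1}(u)=\tfrac12W_k(u)+\tfrac12\max\{W_k(u),\,W_k(u+X_{l_k})+Q_{l_k}\}.$$
They are Lipschitz. Each $W_k(u)+Lu^2/2$ is convex, because this property is preserved by shifts, maxima, and averages. Thus the right derivatives $W_k'$ exist, and
$$W_{k-1}'(u)=\tfrac12W_k'(u)+\tfrac12W_k'(\tilde u)\quad\text{for some }\tilde u\in\{u,u+X_{l_k}\}.\tag{12}$$

**Lemma 4.** *For $u\le v$, we have $-L(v-u)\le W_k'(v)-W_k'(u)\le Lh$. In particular, $W_k'$ varies by at most $2Lh$ on any interval of length $2h$.*

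*Proof.* The left inequality is the convexity just noted. The right inequality holds for $k=N$ by concavity.

Assume it for $k$, and apply (12) at $u$ and $v$. If $\tilde u\le\tilde v$, the hypothesis gives $W_k'(\tilde v)-W_k'(\tilde u)\le Lh$. Otherwise $0<\tilde u-\tilde v\le h$, and the left inequality gives the same bound. Averaging proves the claim for $k-1$. ∎

Call $\theta$ a *cut* if, for every VO $n$, the quantity $Q_n+\theta'X_n$ is nonzero whenever $|\theta'-\theta|\le2Lh$. Relative to a cut, a VO is *cheap* if this quantity is positive and *dear* if it is negative.

**Lemma 5.** *Any fixed interval of positive length almost surely contains a cut for all large $N$.*

*Proof.* The interval contains $M=\Theta(N)$ disjoint closed cells of length $4Lh$. Call a cell empty if it contains no ratio $-q_n/x_n$ with $n\le N$ and $x_n>0$. Almost surely no $q_n$ is zero, so the midpoint of an empty cell is a cut.

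By convexity, the expected number of empty cells is at least $M(1-1/M)^N=\Omega(N)$. Changing one VO changes this number by at most $1$. Hence the probability of having no empty cell is $e^{-\Omega(N)}$, and the Borel–Cantelli lemma applies. ∎

## Appendix F: Proof of Theorem 2

Let $l$ be MNO-optimal, and put $\hat S=\hat S^l$ and $\hat\lambda=f'(X(\hat S))$. Fix a cut $\theta$. Take an optimal deterministic policy that produces $\hat S$ when all VOs are open.

**Part A: Sorting across the cut.** Suppose that a dear VO $j$ at step $k$ is followed by a cheap VO $i$. Consider a reachable state with traffic $u$ in which the policy attempts $j$. Then
$$Q_j+W_k(u+X_j)-W_k(u)\ge0,$$
so $W_k'>\theta+2Lh$ somewhere in $[u,u+h]$. By (12), $W_{k+1}'>\theta+2Lh$ somewhere in $[u,u+2h]$. By Lemma 4, $W_{k+1}'>\theta$ on this whole interval. Thus $\Delta_{k+1}>0$ whether or not $j$ signs, and the policy attempts $i$ in both cases.

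In every reachable state, the decisions on $j$ and $i$ are therefore both determined before step $k$. We can exchange these two VOs and keep the decisions. The final set is unchanged for every realization.

The resulting policy has value $U^l$, which is the maximum over all sequences. So the new sequence is MNO-optimal, and the new policy is optimal for it. Repeating the exchange puts all cheap VOs first, with an optimal policy that still produces $\hat S$ when all VOs are open. We use this policy in Part B.

**Part B: Locating the signed VOs.** Suppose that a possible final set $Z$ contains a dear VO. Its last signed member $j$ is then dear, and was attempted at traffic $u=X(Z)-X_j$. By (7) and concavity, $0\le Q_j+f'(u)X_j$. Hence $f'(u)>\theta+2Lh$, and so
$$f'(X(Z))>\theta .\tag{13}$$
In particular, *if $\theta\ge\hat\lambda$, then $\hat S$ contains no dear VO.*

Next, *if $\theta\le\hat\lambda$, then $\hat S$ contains every cheap VO.* Otherwise, let $i$ be the last cheap VO outside $\hat S$. Consider the state just after the policy skips $i$ on the path where all VOs are open. Every final set $Z$ reachable from this state either contains a dear VO or is a subset of $\hat S$. By (13) or by concavity, $f'(X(Z))\ge\theta$. Thus
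$$\Psi(Z+i)-\Psi(Z)\ge Q_i+(\theta-Lh)X_i>0 .$$
By (7), skipping $i$ was not optimal, a contradiction.

**Part C: Efficiency.** Fix $\delta>0$. Apply Lemma 5 to a finite partition of $[-\delta,f'(0)+\delta]$ into intervals of length at most $\delta/2$. Almost surely, for all large $N$ and every MNO-optimal $l$, both $[\hat\lambda-\delta,\hat\lambda]$ and $[\hat\lambda,\hat\lambda+\delta]$ contain cuts.

By Part B, $Q_n+\hat\lambda X_n\ge-\delta X_n$ for $n\in\hat S$, and $Q_n+\hat\lambda X_n\le\delta X_n$ for $n\notin\hat S$. Concavity now gives
$$\Psi^*\le\Psi(\hat S)+\delta\sum_nX_n\le\Psi(\hat S)+\delta\bar c .$$
Let $\delta\to0$ along a sequence. ∎

## Appendix G: Preliminary Lemmas IV

We construct large markets with finitely many classes. A VO belongs to class $j$ with probability $p_j$. Each signed member adds $\bar\ell_j/(p_jN)$ to the *level* $\ell_j$ of its class. The whole class thus has level $\bar\ell_j+o(1)$ almost surely, and we fix a sample with this property.

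A *template* is a concave function of the levels of the form
$$\Phi(\ell)=\nu\cdot\ell-\sum_tM_t(\alpha_t\cdot\ell-c_t)^+,\qquad M_t,c_t\ge0,\quad\alpha_t\ge0 .$$
With $P$ from (11), its *$\eta$-market* has $f_t(u)=(M_t+1)u-M_tP(u-c_t)$. A VO of class $j$ has
$$x^t=\frac{\alpha_{tj}\bar\ell_j}{p_j},\qquad q=\frac{(\nu_j+\zeta)\bar\ell_j}{p_j}-\sum_t(M_t+1)x^t,$$
where $\zeta$ is independent and uniform on $[0,\eta]$.

This market has smooth benefits and no ties. Its welfare is obtained from $\Phi$ by replacing $(\cdot)^+$ with $P$ and adding the noise. Hence
$$\Phi\le\Psi\le\Phi+O(\eta),\tag{14}$$
where the constant depends only on the template. Terms with the same $\alpha_t$ can share one period, by adding their functions $f_t$.

Our templates use four kinds of classes:

- one class of *blockers*, with level $z\in[0,1]$ and probability $9/10$;
- *selector* classes, with levels $s_i\in[0,1]$;
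- *prime* classes, with levels $a_e\in[0,1]$;
- *rival* classes, with levels $b_e\in[0,2]$.

The classes other than the blockers share the probability $1/10$ equally.

Fix $\gamma\in(0,\frac1{10}]$. The *tail* of a sequence is its shortest suffix containing at least a fraction $\gamma$ of the blockers. Write $\Phi=\Phi_0-B$, where $B$ is one of the penalty terms.

Given selector levels $s$, let $D^\pm$ be the set of level vectors with these selector levels, $z=(1\pm\gamma)/2$, all prime levels in $[0,\frac12]$, and all rival levels in $[0,1]$. Put $V^\pm=\max_{D^\pm}\Phi_0$.

**Lemma 6.** *Let $e$ be a prime class, and assume the following.*

*(a) The expression inside the positive part in $B$ is negative whenever $z\le7/8$ and all levels are in their ranges.*

*(b) Every blocker or selector class $j$ has $\nu_j\ge\sum_tM_t\alpha_{tj}$, where the sum runs over the penalties of $\Phi_0$.*

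*(c) For some $0/1$ vector $s$,*
$$\Phi_0\le V^--a_e\ \text{ on }D^-,\qquad\Phi_0\le V^+-(\tfrac12-a_e)\ \text{ on }D^+ .$$

*Then, for small enough $\eta$ and all large $N$, the members of class $e$ that precede the tail have total level less than $\gamma$ in every MNO-optimal sequence.*

*Proof.* Let $\Psi_0\ge\Psi$ be the welfare with the smoothed penalty $B$ removed. By (b), signing a blocker or a selector never decreases $\Psi_0$.

Take an MNO-optimal sequence $l$ and an optimal deterministic policy for it, with final set $Z$. Let $\omega$ record which blockers and selectors are open, and put $H(\omega)=\mathbb E[\Psi(Z)\mid\omega]$.

Let $\bar H(\omega)$ be the best expected value of $\Psi_0$ for a policy that starts with all these open VOs signed and meets the primes and rivals in the order of $l$. Such a policy can simulate the original one. Hence $\bar H(\omega)\ge H(\omega)$ for every $\omega$.

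**Part A: The average difference is very small.** Move the blockers and selectors to the front and attempt all of them. This reveals $\omega$. Then use the policy that attains $\bar H(\omega)$.

By (a), $\Psi=\Psi_0$ unless the open blockers have level above $7/8$. That event has probability at most
$$\exp\big(-(2\cdot\tfrac9{64}\cdot\tfrac9{10}-o(1))N\big)\le e^{-N/4}.$$
Since $\Psi_0-\Psi$ is bounded and $l$ is MNO-optimal,
$$\mathbb E[\bar H-H]=O(e^{-N/4}).\tag{15}$$

**Part B: Early primes make it larger.** Suppose that members of class $e$ with total level at least $\gamma$ precede the tail. Fix a realization of the blockers before the tail in which the number of open ones is within $N^{2/3}$ of its mean. Such realizations have total probability $1-o(1)$.

Extend this realization to $\omega^-$ by closing all blockers in the tail, and to $\omega^+$ by opening all of them. In both, open the selectors of class $i$ exactly when $s_i=1$. At most $(0.19+o(1))N$ VOs are specified in this step. So each extension has conditional probability at least $2^{-N/5}$.

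The following estimates hold up to errors $O(\eta)+o(1)$, uniformly in $l$ and in the realization. The open blockers in $\omega^\pm$ have level $(1\pm\gamma)/2$. Attempting suitable fixed fractions of the prime and rival classes gives $\bar H(\omega^\pm)\ge V^\pm$.

Given $\omega^\pm$, each prime or rival is signed with probability at most $1/2$. By (b), Jensen's inequality, and (c),
$$H(\omega^-)\le V^--\mathbb E[a_e\mid\omega^-],\qquad H(\omega^+)\le V^+-\tfrac12+\mathbb E[a_e\mid\omega^+].$$
The policy behaves identically under $\omega^-$ and $\omega^+$ before the tail. The members of class $e$ in the tail have level at most $1-\gamma$. Therefore
$$\mathbb E[a_e\mid\omega^+]-\mathbb E[a_e\mid\omega^-]\le(1-\gamma)/2 .$$

Combining these estimates, for small $\eta$ and large $N$,
$$(\bar H-H)(\omega^-)+(\bar H-H)(\omega^+)\ge\gamma/2-O(\eta)-o(1)\ge\gamma/4 .$$
Thus $\mathbb E[\bar H-H]\ge(1-o(1))\frac\gamma4\,2^{-N/5}$. Since $(\ln2)/5<1/4$, this contradicts (15). ∎

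## Appendix H: Proof of Theorem 3

Whenever the conclusion of Lemma 6 holds, every forecast made before the tail satisfies
$$a_e\le(1+\gamma)/2+o(1),\tag{16}$$
because VOs not yet approached enter (4) with weight at most $1/2$.

**Part A: Two periods.** Use one prime class, one rival class, and no selectors. Put $\gamma=1/320$, $u=32z+a+1.1b$, and
$$\Phi_0=z+a+20u-20(u-17.05)^+-22(a+b-1)^+,\qquad B=(u-32.6)^+ .$$
Only the two loads $u$ and $a+b$ occur, so $T=2$.

Condition (a) holds because $z\le7/8$ gives $u\le31.2$. Condition (b) reads $641\ge640$. For (c), note that $32z=16\pm0.05$ on $D^\pm$.

- On $D^-$, we have $\Phi_0\le z+a+20u-22(a+b-1)=z+341-a$, with equality at $(a,b)=(0,1)$.
- On $D^+$, we have $\Phi_0\le z+341+a$, with equality at $(a,b)=(\frac12,\frac12)$.

So Lemma 6 applies. The levels $(a,b,z)=(1,0,0.9875)$ show that $\Psi^*_\infty\ge342.9875$. Moreover, at all levels,
$$\Phi\le341+z+a-(u-32.6)^+ .\tag{17}$$
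Consider the outcome of an MNO-optimal sequence.

*Case 1: Every blocker before the tail signs.* Then $32z\ge31.9-o(1)$, and (17) gives $\Phi\le342.7+o(1)$.

*Case 2: Some blocker before the tail does not sign.* At the forecast for that step, its margin per unit level is at least $1-32P'(u-32.6)$. By Proposition 2(ii),
$$P'(u-32.6)\ge\tfrac1{32}-o(1).$$
In particular, the forecast has $u>32.6$ and $P'(u-17.05)=1$. For large $N$, each rival's margin per unit level is then at most $\eta-\frac1{32}$, which is negative for small $\eta$.

By (5), the forecast contains only rivals that have already signed. By (16), it has $32z+a<32.51$. Hence the signed rivals satisfy $1.1b>0.09$, and this remains true at the end. Using $(u-32.6)^+\ge(u-32.6)/32$ in (17), the final levels satisfy
$$\Phi\le341+\frac{31a+32.6-1.1b}{32}\le342.9875-\frac{0.09}{32}+o(1).$$

By (14), both cases leave a fixed positive loss when $\eta$ is small. This proves (i).

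**Part B: Losing one half.** Use selector classes $i=1,\dots,m$. For each of the $K=\binom m2$ pairs $e\subseteq\{1,\dots,m\}$, use one prime class and one rival class. Put $\beta_i=\sum_{e\ni i}b_e$ and $\bar a=\frac1K\sum_ea_e$, and define
$$\begin{aligned}\Phi_0={}&\sum_e\big[a_e+2b_e-3(a_e+b_e-1)^+\big]+3\sum_i\big[s_i-(s_i+\beta_i-1)^+\big]\\&+z+\frac{3z}\gamma-3\Big(\frac z\gamma+\sum_eb_e-\frac{1+\gamma}{2\gamma}\Big)^+,\\[4pt]B={}&K\big(\bar a+4z-\tfrac92-\gamma\big)^+ .\end{aligned}$$
There are $T=K+m+2$ periods. Conditions (a) and (b) hold by inspection.

To check (c) for a pair $e$, set $s_i=0$ for $i\in e$ and $s_i=1$ otherwise. Let $C^\pm$ be the value of $\Phi_0$ on $D^\pm$ when all prime and rival levels are zero.

- On $D^+$, the last penalty of $\Phi_0$ equals $3\sum_{e'}b_{e'}$. Hence $\Phi_0\le C^++\sum_{e'}a_{e'}$, with equality when all rival levels are zero.
- On $D^-$, each pair $e'\ne e$ contains an index $i$ with $s_i=1$, so it incurs a penalty of at least $3b_{e'}$. Also $a_e+2b_e-3(a_e+b_e-1)^+\le2-a_e$. Hence $\Phi_0\le C^-+\sum_{e'\ne e}a_{e'}+2-a_e$. Equality holds when $(a_e,b_e)=(0,1)$ and $(a_{e'},b_{e'})=(\frac12,0)$ for all $e'\ne e$.

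Thus Lemma 6 applies to every prime class. Consider an MNO-optimal sequence. By (16), the penalty $B$ is inactive at every forecast before the tail. Each blocker there has margin at least $1$ per unit level, so it signs by Proposition 2(ii).

The outcome therefore has $z\ge1-\gamma-o(1)$, and
$$\sum_ea_e-B\le K\big(\tfrac92+\gamma-4z\big)\le K\big(\tfrac12+5\gamma\big)+o(1).$$
For the other terms, use $2\sum_eb_e=\sum_i\beta_i$ and $\beta_i+3s_i-3(s_i+\beta_i-1)^+\le3$. With (14), this gives
$$\Psi(\hat S^l)\le K\big(\tfrac12+5\gamma\big)+3m+1+\frac3\gamma+O(\eta)+o(1).$$
Signing only the primes shows that $\Psi^*_\infty\ge K$. Choose $\gamma=\varepsilon/10$, then $m=\lceil C/\varepsilon\rceil$ for a large absolute constant $C$, and finally $\eta$ small. This proves (ii). ∎

## Appendix I: Proof of Theorem 4

By (6), rounding coordinate $n$ at random with the same mean loses at most $L\|X_n\|^2/8$ in expectation. Choosing the better endpoint loses no more. Hence $\Psi(A)\ge\Psi^*-L\sigma^2/8$.

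Let $S$ be the set at the end of step 4, and let $y$ be the last forecast. By induction and Proposition 2(ii), every VO appended in step 4 signs, whatever the order of the later VOs. By (3) and Proposition 2(i),
$$\Psi(\hat S^l)\ge J_{|S|}(S)\ge\Psi(y)-L\sigma^2/8 .$$
The stopping rule gives $g_n\le2L\sigma\|X_n\|$ for $n\in A\setminus S$. Condition (5) gives $g_ny_n\ge0$ for $n\notin A$. By concavity,
$$\Psi(A)\le\Psi(y)+\sum_{n\in A\setminus S}g_n(1-y_n)-\sum_{n\notin A}g_ny_n\le\Psi(y)+2L\sigma\kappa .$$
The total loss is at most $2L\sigma\kappa+L\sigma^2/4$, which is at most $3L\sigma\kappa$ because $\sigma\le\kappa$. In a large market, $\sigma\le\bar c/\sqrt N$ and $\kappa\le\bar c$. ∎
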